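\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\LARGE\bf A sharp maximal inequality for sums with\\[4pt]
positively quadrant dependent increments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
For random variables whose sums over any two adjacent blocks of indices are positively quadrant dependent, we bound the maximum of the median-centred partial sums in terms of the law of the last sum. Doob's $\mathscr{L}_p$ inequality turns out to hold in this class if and only if $p\ge 1/2$, and the threshold is the same for linearly positively quadrant dependent (LPQD) sequences. For stochastically dominated sequences in the class, we obtain the Marcinkiewicz--Zygmund strong law under the moment and covariance conditions known for associated sequences. For strictly stationary centred sequences in the class whose partial sums have variance $O(n)$, we prove the Hartman--Wintner law of the iterated logarithm and, in the LPQD case, Donsker's theorem.
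\end{abstract}

\section{Introduction}

Kolmogorov's inequality \cite{Kolmogoroff28} states that the partial sums $S_k=X_1+\dots+X_k$ of independent, centred, square integrable random variables satisfy
\[
\PP\Big\{\max_{1\le k\le n}|S_k|>t\Big\}\le \frac{\V(S_n)}{t^2},\qquad t>0.
\]
Thus the last sum controls all the earlier ones. Newman and Wright \cite{NW81,NW82} showed that this remains true, up to a constant, for associated random variables \cite{EPW67}. Association is a condition on the whole joint law. The basic bivariate notion of positive dependence is Lehmann's \cite{Lehmann66}: a pair $(U,V)$ is \emph{positively quadrant dependent} (PQD) if
\[
\Delta_{U,V}(u,v):=\PP\{U\le u,V\le v\}-\PP\{U\le u\}\,\PP\{V\le v\}\ge0\qquad\text{for all }u,v.
\]

Requiring this of every pair $(X_i,X_j)$ does not give Kolmogorov's inequality, since there are pairwise independent random signs for which $\E\max_{k\le n}|S_k|$ has order $\sqrt n\log n$ \cite{Narayanan18}. Lita da Silva \cite{Lita22}, building on Rio \cite{Rio95} and Th\`anh \cite{Thanh20}, found a substitute that involves covariances of truncated variables at all scales. For pairwise PQD sequences it yields the Marcinkiewicz--Zygmund strong law of large numbers (SLLN). The covariance condition needed there is stronger, by a power of the index, than those of Louhichi \cite{Louhichi00} and of Chen and Sung \cite{ChenSung19} for associated sequences.

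We show that a bivariate hypothesis does suffice for the classical inequalities when it is imposed on adjacent block sums. Put $S_0=0$. We say that a finite or infinite sequence $\{X_n\}$ has \emph{PQD increments} if
\begin{equation}\label{eq:def}
(S_j-S_i,\;S_k-S_j)\ \text{ is PQD whenever }0\le i<j<k.
\end{equation}
Newman \cite{Newman84} calls a sequence \emph{linearly positively quadrant dependent} (LPQD) if any two linear combinations of disjoint sets of its terms, with nonnegative coefficients, are PQD. Associated sequences are LPQD, and LPQD sequences satisfy \eqref{eq:def}. Two standard tools for associated sequences are unavailable in these larger classes. The demimartingale method of \cite{NW82} tests a summand against all monotone functions of the past, and truncation of the summands need not preserve the hypothesis.

Our main result, Theorem~\ref{thm:main}, is an inequality of L\'evy's type with a quadratic remainder, valid under \eqref{eq:def} alone. If $\mu_k$ is a median of $S_k$, it leads to Doob's inequality
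\begin{equation}\label{eq:doob}
\E\max_{1\le k\le n}|S_k-\mu_k|^p\le C(p)\,\E|S_n-a|^p\qquad(a\in\mathbb R)
\end{equation}
for every $p\ge1/2$. Theorem~\ref{thm:sharp} shows that \eqref{eq:doob} fails for every $p<1/2$, even for LPQD sequences. Likewise, in both classes, convergence of a series in $\mathscr L_p$ forces almost sure convergence exactly when $p\ge1/2$.

Section~\ref{sec:laws} contains the limit theorems. We extend the SLLN of \cite{ChenSung19} from associated sequences to sequences with PQD increments. We then consider strictly stationary centred sequences with $\V(S_n)=O(n)$, which is the hypothesis of Newman's central limit theorem \cite{Newman80,Newman84}. With no further moment or rate condition, we prove Donsker's theorem for LPQD sequences, and the Hartman--Wintner law \cite{HW41} under \eqref{eq:def}. Donsker's theorem is known under Newman's hypothesis for associated sequences \cite{NW81} and, since recently, for demimartingales with stationary ergodic increments \cite{Demi26}. Birkel's theorem \cite{Birkel93} for LPQD sequences uses moments of order greater than two. Laws of the iterated logarithm for associated or LPQD sequences appear in \cite{Dabrowski85,LiWang08,Yu96}. We know of none for LPQD sequences under Newman's hypothesis alone, and of none under \eqref{eq:def}.

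The proof of Theorem~\ref{thm:main} draws on two earlier ideas. The first is to chain the excess of a path over its values at the ends of an interval. It comes from the oscillation bounds of Avram and Taqqu \cite{AvramTaqqu89}; see Louhichi and Rio \cite{LouhichiRio11} for related arguments under association. Since variances are superadditive under \eqref{eq:def}, this idea alone gives \eqref{eq:doob} for $p=2$. To reach $p=1/2$ we need a replacement for the variance. We obtain it by letting the truncation level grow with the size of the block, as in \cite{Lita22,Rio95,Thanh20}, but we truncate block sums instead of summands.

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $x^+=x\vee0$, and $\one_A$ for the indicator of $A$. The space $\mathscr L_p$ $(p>0)$ consists of the random variables with $\E|X|^p<\infty$. A \emph{block} is a nonempty set of integers $I=(i,j]$, and $S_I=S_j-S_i$. Blocks are \emph{consecutive} if each begins where the preceding one ends. The letter $C$ denotes positive constants that may change from line to line. In Section~\ref{sec:max} they are absolute, and $C(p)$ depends only on $p$.

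\section{Maximal inequality}\label{sec:max}

For $L>0$ let $g_L(x)=(x\wedge L)\vee(-L)$, and put
\[
\varphi(x)=x^2\wedge|x|^{1/2}.
\]
Note that $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$, so that $\varphi(x+y)\le4\varphi(x)+4\varphi(y)$.

We use three standard facts (see \cite{Lehmann66}). First, a PQD pair remains PQD when nondecreasing functions are applied to its components, or when both signs are changed. Second, the sum of two independent PQD pairs is PQD. The third is Hoeffding's identity. Let $V^*$ be a copy of $V$ independent of $U$, and suppose that
\[
F(u,v)-F(u,0)-F(0,v)+F(0,0)=\int_0^u\!\int_0^v\kappa(x,y)\,\mathrm dy\,\mathrm dx .
\]
Writing $\int_0^u$ as integration against $\one_{\{x<u\}}-\one_{\{x<0\}}$ and using Fubini's theorem, one gets
\begin{equation}\label{eq:hoeffding}
\E F(U,V)-\E F(U,V^*)=\iint\kappa(x,y)\,\Delta_{U,V}(x,y)\,\mathrm dx\,\mathrm dy .
\end{equation}
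In particular $\Cov(U,V)=\iint\Delta_{U,V}$. We apply \eqref{eq:hoeffding} only when $\kappa$ is bounded, $F$ has at most quadratic growth and $U,V\in\mathscr L_2$, or when $F(u,v)=|u+v|^p$ and $U,V\in\mathscr L_p$ with $p>2$. In both cases all the integrals converge absolutely.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ have PQD increments, and let $\mu_k$ be a median of $S_k$. Then, for all $a\in\mathbb R$ and $t>0$,
\begin{equation}\label{eq:main}
\PP\Big\{\max_{1\le k\le n}|S_k-\mu_k|>3t\Big\}\le 4\,\PP\{|S_n-a|>t\}+C\left[\E\,\varphi\Big(\frac{S_n-a}{t}\Big)\right]^2,
\end{equation}
where $C$ is an absolute constant. In particular, the left-hand side is at most $C\,\E\varphi((S_n-a)/t)$.
\end{theorem}

The proof rests on three lemmas. In all three we assume that
\begin{equation}\label{eq:sym}
X_1,\dots,X_n\text{ have PQD increments and every }S_I\text{ has a symmetric law.}
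\end{equation}
If $(U,V)$ is PQD and $U,V,U+V$ are symmetric, then $\PP\{U+V>s\}\ge\PP\{U>s,V\ge0\}\ge\frac12\PP\{U>s\}$, and similarly for $V$. Hence
\begin{equation}\label{eq:mono2}
\PP\{|U|>s\}\vee\PP\{|V|>s\}\le2\,\PP\{|U+V|>s\},\qquad s\ge0.
\end{equation}
Applying this at most twice, we get
\begin{equation}\label{eq:mono4}
\PP\{|S_I|>s\}\le4\,\PP\{|S_J|>s\}\qquad\text{for blocks }I\subset J .
\end{equation}

The first lemma reduces the problem to showing that, among many consecutive blocks, at least one has a small tail.

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:sym}. For $j\ge0$ let $t_j>0$, $q_j\ge0$, and let $N_j$ be positive integers with $N_0=1$. Suppose that, for each $j$, any $N_j$ consecutive blocks in $(0,n]$ include one block $I$ with $\PP\{|S_I|>t_j\}\le q_j$. Then
\[
\PP\Big\{\max_{k\le n}|S_k|>|S_n|+\sum_{j\ge0}t_j\Big\}\le16\sum_{j\ge0}N_{j+1}q_j^2 .
\]
\end{lemma}

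\begin{proof}
Fix $j$ and put $c_0=0$. Let $c_r$ be the least index in $(c_{r-1},n]$ such that $\PP\{|S_{c_r}-S_{c_{r-1}}|>t_j\}>q_j$, as long as there is one. By hypothesis there are at most $N_j-1$ such indices. Let $A_j$ consist of $0$, $n$ and all the points $c_r-1$, $c_r$ with $r\ge1$.

Suppose that $0\le a<b\le n$, that $b-a\ge2$, and that no point of $A_j$ lies strictly between $a$ and $b$. Let $c_r$ be the last of the indices $c_0,c_1,\dots$ not exceeding $a$. Then $c_{r+1}$, if it exists, is larger than $b$, so $\PP\{|S_b-S_{c_r}|>t_j\}\le q_j$. By \eqref{eq:mono4} and symmetry,
\begin{equation}\label{eq:gap}
\PP\{S_I>t_j\}=\PP\{S_I<-t_j\}\le2q_j\qquad\text{for every block }I\subset(a,b].
\end{equation}

Set $B_j=A_0\cup\dots\cup A_j\cup\{0,1,\dots,j\wedge n\}$ and $M_j=\max_{k\in B_j}S_k$. Then $M_0=S_n^+$ and $M_n=\max_{0\le k\le n}S_k$, and $B_{j+1}\setminus B_j$ has at most $2N_{j+1}$ points. If $M_{j+1}>M_j+t_j$, then some $c\in B_{j+1}\setminus B_j$, with nearest neighbours $a<c<b$ in $B_j$, satisfies
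\[
S_c-S_a>t_j\qquad\text{and}\qquad S_b-S_c<-t_j .
\]
For each $c$ this event has probability at most $4q_j^2$, by \eqref{eq:def} and \eqref{eq:gap}. Therefore $\PP\{M_{j+1}>M_j+t_j\}\le8N_{j+1}q_j^2$. Sum over $j$, and repeat the argument for $-X_1,\dots,-X_n$.
\end{proof}

The next lemma takes the place of the superadditivity of the variance. Let $\psi$ be the even convex function given by $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ for $|x|>1$. For $s>0$ put $\psi_s(x)=s\,\psi(x/s)$.

\begin{lemma}\label{lem:two}
Assume \eqref{eq:sym}, and let $U,V$ be the sums over two consecutive blocks. Then, for all $s,L>0$,
\[
\E\psi_s\big(g_{2L}(U+V)\big)\ge\big(1-2\,\PP\{|U+V|>s/2\}\big)^+\Big[\E\psi_s\big(g_L(U)\big)+\E\psi_s\big(g_L(V)\big)\Big].
\]
\end{lemma}

\begin{proof}
By scaling we may take $s=1$. Since $g_L$ is odd and $1$-Lipschitz, $|g_L(u)+g_L(v)|\le|g_{2L}(u+v)|$. The pair $(g_L(U),g_L(V))$ is PQD and $\psi''\ge0$, so \eqref{eq:hoeffding} gives
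\begin{equation}\label{eq:toindep}
\E\psi\big(g_{2L}(U+V)\big)\ge\E\psi\big(g_L(U)+g_L(V)\big)\ge\E\psi\big(g_L(U)+g_L(V^*)\big).
\end{equation}
For all real $x,y$,
\[
\tfrac12\big[\psi(x+y)+\psi(x-y)\big]\ge\psi(x)\one_{\{|y|\le1/2\}}+\psi(y)\one_{\{|x|\le1/2\}} .
\]
Indeed, equality holds if $|x|\vee|y|\le1/2$. Otherwise one of the indicators vanishes, while the left-hand side is at least $\psi(x)\vee\psi(y)$ by convexity. As $V^*$ is symmetric and independent of $U$, the last term of \eqref{eq:toindep} is therefore at least
\[
\PP\{|V|\le1/2\}\,\E\psi(g_L(U))+\PP\{|U|\le1/2\}\,\E\psi(g_L(V)).
\]
It remains to use \eqref{eq:mono2}.
\end{proof}

We iterate Lemma~\ref{lem:two} along a binary tree, and we do so twice. The first pass loses a small power of the number of blocks. It shows, however, that the losses along a typical branch are summable, so the second pass loses only a constant. This is what gives the endpoint $p=1/2$.

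\begin{lemma}\label{lem:count}
Assume \eqref{eq:sym} and $\Phi:=\E\varphi(S_n)\le2^{-11}$. Let $N$ be a power of two and $0<t\le1$. Then any $N$ consecutive blocks in $(0,n]$ include one block $I$ with
\[
\PP\{|S_I|>t\}\le\frac{16\,\E\psi\big(g_{Nt}(S_n)\big)+32\,t^{-7}\Phi}{Nt}.
\]
\end{lemma}

\begin{proof}
Let $N=2^j$ and let $\mathcal T_j$ be the given family of blocks. For $l=j-1,\dots,0$, form $\mathcal T_l$ by merging the blocks of $\mathcal T_{l+1}$ in consecutive pairs. Thus $\mathcal T_l$ has $2^l$ members.

\emph{First pass.} By \eqref{eq:mono4}, every block $J$ satisfies $1-2\PP\{|S_J|>1/2\}\ge1-32\Phi\ge2^{-1/4}$. Starting from $\mathcal T_l$, apply Lemma~\ref{lem:two} with $s=1$ and $L=1,2,\dots,2^{l-1}$ in turn, and then apply \eqref{eq:mono4} to the block in $\mathcal T_0$. Since $\psi(g_M(x))\le2M^{1/2}\varphi(x)$ for $M\ge1$, we obtain
\begin{equation}\label{eq:first}
\sum_{J\in\mathcal T_l}\E(S_J^2\wedge1)\le4\cdot2^{l/4}\,\E\psi\big(g_{2^l}(S_n)\big)\le8\cdot2^{3l/4}\,\Phi,\qquad0\le l\le j.
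\end{equation}

\emph{Second pass.} Let $K=j\wedge\lceil8\log_2(1/t)\rceil$. Put $s_l=1$ for $l<K$ and $s_l=t$ for $K\le l<j$. For $J\in\mathcal T_l$ with $l<j$, set
\[
\delta(J)=1\wedge2\,\PP\{|S_J|>s_l/2\}\le8s_l^{-2}\,\E(S_J^2\wedge1).
\]
For a block $J$ of the tree, let $w(J)$ be the product of $1-\delta(J')$ over the blocks $J'$ of the tree that strictly contain $J$. If $K\le l<j$, then $s_l^{-2}\le2^{K/4}$. Hence \eqref{eq:first} gives
\begin{equation}\label{eq:weights}
\begin{split}
\frac1N\sum_{I\in\mathcal T_j}w(I)&\ge1-\sum_{l<j}2^{-l}\sum_{J\in\mathcal T_l}\delta(J)\\
&\ge1-64\,\Phi\sum_{l<j}s_l^{-2}2^{-l/4}\ge1-\frac{128\,\Phi}{1-2^{-1/4}}\ge\frac12 .
\end{split}
\end{equation}
Define
\[
E_l(s)=\sum_{J\in\mathcal T_l}w(J)\,\E\psi_s\big(g_{2^{j-l}t}(S_J)\big).
\]
Lemma~\ref{lem:two} shows that $E_{l+1}(s_l)\le E_l(s_l)$ for $l<j$. Thus $E_j(t)\le E_K(t)$ and $E_K(1)\le E_0(1)$. Considering $|x|\le1$ and $|x|>1$ separately, we see that $\psi_t(x)\le2\psi(x)+t^{-1}(x^2\wedge1)$. Also $2^{3K/4}\le2t^{-6}$. By \eqref{eq:first} and \eqref{eq:mono4},
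\begin{align*}
t\sum_{I\in\mathcal T_j}w(I)\,\PP\{|S_I|>t\}&\le E_j(t)\le E_K(t)\le2E_K(1)+16\,t^{-7}\Phi\\
&\le8\,\E\psi\big(g_{Nt}(S_n)\big)+16\,t^{-7}\Phi .
\end{align*}
Together with \eqref{eq:weights}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that \eqref{eq:sym} implies
\begin{equation}\label{eq:overshoot}
\PP\Big\{\max_{k\le n}|S_k|>|S_n|+t\Big\}\le C\big[\E\varphi(S_n/t)\big]^2,\qquad t>0.
\end{equation}
Put $\Phi=\E\varphi(S_n)$. By scaling, it suffices to find an absolute constant $C_0\ge1$ for which $\PP\{\max_k|S_k|>|S_n|+C_0\}\le C\Phi^2$. This is trivial if $\Phi>2^{-11}$, and it follows from \eqref{eq:mono4} if $\Phi=0$. In the remaining case set
\[
\alpha_i=2^{-i/2}\,\E\psi\big(g_{2^i}(S_n)\big),\qquad A=\sum_{i\ge0}\alpha_i .
\]
The quantity $\psi(g_{2^i}(x))$ equals $x^2$ for $|x|\le1$ and is at most $2(|x|\wedge2^i)$ for $|x|>1$. Summing geometric series, we find $0<A\le C\Phi$. Define
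\[
\rho_i=2^{-i/16}\vee\max_{0\le h\le i}\frac{2^{h-i}\alpha_h}{A},
\]
and let $t_i$ be the least number of the form $2^{-m}$, $m=0,1,\dots$, that is at least $\rho_i$. Then
\[
t_0=1,\qquad t_{i+1}\ge t_i/2,\qquad t_i^{-8}\le2^{i/2},\qquad\alpha_i\le C\Phi t_i,\qquad\sum_{i\ge0}t_i\le C_0
\]
for an absolute constant $C_0$. Put $N_i=2^i/t_i$. By Lemma~\ref{lem:count}, the hypothesis of Lemma~\ref{lem:chain} holds with
\[
q_i=16\cdot2^{-i/2}\alpha_i+32\cdot2^{-i}t_i^{-7}\Phi\le C\Phi\,2^{-i/2}t_i .
\]
Since $N_{i+1}\le2^{i+2}/t_i$, we have $\sum_iN_{i+1}q_i^2\le C\Phi^2\sum_it_i\le C\Phi^2$. This proves \eqref{eq:overshoot}.

In the general case, let $\{X_k'\}$ be an independent copy of $\{X_k\}$, with partial sums $S_k'$, and put $\widetilde S_k=S_k-S_k'$. The variables $X_k-X_k'$ satisfy \eqref{eq:sym}. Condition on $\{X_k\}$ and choose an index $k$ with $|S_k-\mu_k|>x$, if there is one. With conditional probability at least $1/2$ we then have $|\widetilde S_k|>x$. Thus
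\begin{equation}\label{eq:desym}
\PP\Big\{\max_{k\le n}|S_k-\mu_k|>x\Big\}\le2\,\PP\Big\{\max_{k\le n}|\widetilde S_k|>x\Big\}.
\end{equation}
Moreover, $\PP\{|\widetilde S_n|>2t\}\le2\PP\{|S_n-a|>t\}$ and $\E\varphi(\widetilde S_n/t)\le8\E\varphi((S_n-a)/t)$. Now \eqref{eq:main} follows from \eqref{eq:desym} with $x=3t$ and from \eqref{eq:overshoot} applied to $\widetilde S_k$. The last assertion holds because $\one_{\{|x|>1\}}\le\varphi(x)$ and $1\wedge y^2\le y$ for $y\ge0$.
\end{proof}

\begin{corollary}\label{cor:doob}
If $X_1,\dots,X_n$ have PQD increments, then \eqref{eq:doob} holds for every $p\ge1/2$. If moreover $p\ge1$ and $S_n\in\mathscr L_p$, then
\[
\E\max_{1\le k\le n}|S_k-\E S_k|^p\le C(p)\,\E|S_n-\E S_n|^p .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:desym}, it suffices to prove \eqref{eq:doob} under \eqref{eq:sym}, with $\mu_k=a=0$ and $m^p:=\E|S_n|^p<\infty$. It will follow by integration from
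\begin{equation}\label{eq:2p}
\PP\Big\{\max_{k\le n}|S_k|>|S_n|+t\Big\}\le1\wedge C(p)(m/t)^{2p}.
\end{equation}
For $1/2\le p\le2$, this is a consequence of \eqref{eq:overshoot}, because $\varphi(x)\le|x|^p$.

Let $p>2$. All block sums lie in $\mathscr L_p$ by \eqref{eq:mono4}. We have $\frac12(|x+y|^p+|x-y|^p)\ge(x^2+y^2)^{p/2}\ge|x|^p+|y|^p$. So \eqref{eq:hoeffding} and symmetry give
\[
\E|U+V|^p\ge\E|U+V^*|^p\ge\E|U|^p+\E|V|^p
\]
for the sums $U,V$ over two consecutive blocks. Hence any $2^j$ consecutive blocks include one with $\E|S_I|^p\le2^{-j}m^p$. Apply Lemma~\ref{lem:chain} with $N_j=2^j$, $t_j=2^{-j/(4p)}u$ and $q_j=2^{-3j/4}(m/u)^p$, where $u$ is chosen so that $\sum_jt_j=t$. This gives \eqref{eq:2p}.

The second assertion follows from \eqref{eq:doob} and the bound $|\E S_k-\mu_k|^p\le\E|S_k-\mu_k|^p$.
\end{proof}

The exponent $1/2$ cannot be lowered. Even a tail bound of order $s^{-1/2}$ for all the partial sums does not control their maximum.

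\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there is an LPQD vector $(X_1,\dots,X_n)$, with the same law as its negative, such that
\begin{equation}\label{eq:example}
\max_{k\le n}\PP\{|S_k|>s\}\le2s^{-1/2}\quad(s>0),\qquad\PP\Big\{\max_{k\le n}|S_k|\ge\log\frac n2\Big\}\ge\frac1{16}.
\end{equation}
Consequently, for $0<p<1/2$ no constant $C(p)$ makes \eqref{eq:doob} true for all LPQD vectors, whatever centring constants are used in place of the $\mu_k$.
\end{theorem}

\begin{proof}
Take an event $B$ of probability $1/8$, a symmetric random sign $\varepsilon$, a variable $\tau$ uniform on $(0,1)$, and a symmetric variable $Z$ with $\PP\{|Z|>z\}=z^{-1/2}$ for $z\ge1$, all four independent. For $1\le i\le n$ put
\[
X_i=\frac{\varepsilon}{n\tau-i}\quad\text{on }B,\qquad\qquad X_i=\frac Zn\quad\text{outside }B.
\]
Let $a_1,\dots,a_n\ge0$ have sum one, and set $h(x)=\sum_ia_i/(x-i/n)$. Boole's identity \cite{Boole57,Loomis46} states that each of the sets $\{x\in\mathbb R:h(x)>s\}$ and $\{x\in\mathbb R:h(x)<-s\}$ has Lebesgue measure $1/s$, for $s>0$. The variable $U=n\sum_ia_iX_i$ equals $\varepsilon h(\tau)$ on $B$ and $Z$ outside $B$. In particular,
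\begin{equation}\label{eq:boole}
\PP\{U\ge s\mid B\}=\PP\{U\le-s\mid B\}\le1/s,\qquad s>0.
\end{equation}

Let $V$ be a second combination of the same kind. To prove that $\Delta_{U,V}(u,v)\ge0$ we may assume $u\ge v$, since $U$ and $V$ can be interchanged. Put $x=u\vee1$ and $y=(-v)\vee1$. Outside $B$ we have $U=V$, so the event $\{U>u,V\le v\}$ is contained in $B$. By \eqref{eq:boole},
\[
\PP\{U>u,V\le v\}\le\frac1{8(x\vee y)}\le\frac7{16\sqrt x}\cdot\frac7{16\sqrt y}\le\PP\{U>u\}\,\PP\{V\le v\},
\]
where the last step uses only the contribution of $Z$. Hence $(U,V)$ is PQD, and the vector is LPQD.

Taking $a_1=\dots=a_k=1/k$ gives $S_k=(k/n)U$, and the first estimate in \eqref{eq:example} follows from \eqref{eq:boole}. On $B\cap\{\tau>1/2\}$, let $k$ be the largest integer smaller than $n\tau$. Then
\[
|S_k|=\sum_{i=1}^k\frac1{n\tau-i}\ge\sum_{r=1}^k\frac1r\ge\log(k+1)\ge\log\frac n2,
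\]
which proves the second estimate.

For $p<1/2$, \eqref{eq:example} shows that $\E|S_n|^p$ is bounded in $n$, while $\E\max_k|S_k|^p\to\infty$. Finally, the symmetry of the vector gives $\E\max_k|S_k|^p\le2\,\E\max_k|S_k-c_k|^p$ for any constants $c_k$.
\end{proof}

\begin{remark}
The same example shows that the remainder in \eqref{eq:main} cannot be dropped, even if the constants $3$ and $4$ are enlarged. Thus L\'evy's inequality fails for LPQD sequences.
\end{remark}

\section{Limit theorems for dependent random variables}\label{sec:laws}

In this section the constants $C$ may depend on $p$, on the law of the sequence and on the test functions in use.

\subsection{Convergence of series and the SLLN}

\begin{corollary}\label{cor:series}
If $\{X_n,\,n\ge1\}$ has PQD increments and $\sum_nX_n$ converges in $\mathscr L_{1/2}$, then it converges almost surely. On the other hand, there is an LPQD sequence whose series converges in $\mathscr L_p$ for every $p<1/2$ and diverges almost surely.
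\end{corollary}

\begin{proof}
Fix $t>0$. For large $m$, the medians of all the variables $S_k-S_m$, $k>m$, lie in $[-t,t]$. Theorem~\ref{thm:main}, applied to $X_{m+1},\dots,X_n$ with $a=0$, then gives
\[
\PP\Big\{\sup_{k>m}|S_k-S_m|>4t\Big\}\le Ct^{-1/2}\sup_{n>m}\E|S_n-S_m|^{1/2}\longrightarrow0,\qquad m\to\infty .
\]
This proves the first assertion.

For the second, take independent vectors as in Theorem~\ref{thm:sharp}, of lengths $n_j\ge2\exp(2^j)$. Multiply the $j$th vector by $2^{-j}$ and concatenate them. The resulting sequence is LPQD, because sums of independent PQD pairs are PQD. For $p<1/2$, each partial sum within the $j$th vector has $p$th absolute moment at most $C2^{-jp}$, so the series converges in $\mathscr L_p$. By the second Borel--Cantelli lemma, almost surely infinitely many of the vectors have a partial sum of modulus at least one.
\end{proof}

Recall that $\{X_n\}$ is \emph{stochastically dominated} by $X$ if $\PP\{|X_n|>t\}\le C\,\PP\{|X|>t\}$ for all $n$ and $t>0$. Put
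\[
G_{U,V}(K,L)=\Cov\big(g_K(U),g_L(V)\big)=\int_{-K}^K\int_{-L}^L\Delta_{U,V}(u,v)\,\mathrm dv\,\mathrm du .
\]
For associated sequences, the following result is due to Chen and Sung \cite{ChenSung19}.

\begin{theorem}\label{thm:mz}
Let $1\le p<2$, and let $\{X_n,\,n\ge1\}$ have PQD increments and be stochastically dominated by $X\in\mathscr L_p$. If
\begin{equation}\label{eq:cs}
\sum_{j=2}^\infty j^{-2/p}\Big[\sum_{i=1}^{j-1}G_{X_i,X_j}\big(i^{1/p},j^{1/p}\big)\Big]^+<\infty,
\end{equation}
then $(S_n-\E S_n)/n^{1/p}\to0$ almost surely.
\end{theorem}

\begin{proof}
Put $Y_j=g_{j^{1/p}}(X_j)$, $R_j=X_j-Y_j$, $a_n=\sum_{j\le n}\E Y_j$ and $d_j=\E Y_j^2+2[\sum_{i<j}\Cov(Y_i,Y_j)]^+$. Since $\varphi(x+y)\le4x^2+4|y|^{1/2}$, for $0<\varepsilon\le1$ we have
\begin{equation}\label{eq:en}
\E\varphi\Big(\frac{S_n-a_n}{\varepsilon n^{1/p}}\Big)\le\frac{4e_n}{\varepsilon^2},\qquad e_n:=n^{-2/p}\sum_{j\le n}d_j+n^{-1/(2p)}\sum_{j\le n}\E|R_j|^{1/2}.
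\end{equation}
By stochastic domination,
\begin{align*}
\sum_jj^{-2/p}\,\E Y_j^2&\le C\,\E\sum_j\big(j^{-2/p}X^2\wedge1\big)\le C(1+\E|X|^p),\\
\sum_jj^{-1/(2p)}\,\E|R_j|^{1/2}&\le C\,\E\Big(|X|^{1/2}\sum_{j<|X|^p}j^{-1/(2p)}\Big)\le C\,\E|X|^p .
\end{align*}
These bounds and \eqref{eq:cs} give $\sum_me_{2^m}<\infty$. By Theorem~\ref{thm:main} and the Borel--Cantelli lemma, $\max_{k\le2^m}|S_k-\mu_k|=o(2^{m/p})$ almost surely. Hence $S_n-\mu_n=o(n^{1/p})$ almost surely.

It remains to change the centring. Since $e_n\le4e_{2^m}$ for $2^{m-1}<n\le2^m$, we have $e_n\to0$. By \eqref{eq:en}, $(S_n-a_n)/n^{1/p}\to0$ in probability, so $\mu_n-a_n=o(n^{1/p})$. Finally,
\[
|\E S_n-a_n|\le\sum_{j\le n}\E|R_j|\le C\sum_{j\le n}j^{1/p-1}\,\E|X|^p\one_{\{|X|^p>j\}}=o(n^{1/p}).\qedhere
\]
\end{proof}

\begin{remark}
For pairwise PQD sequences and $1<p<2$, the covariance condition in \cite[Section~3.2]{Lita22} is
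\[
\sum_{i<j}\sum_{n\ge j}n^{-1-2/\alpha}\,G_{X_i,X_j}\big(n^{1/p},n^{1/p}\big)<\infty\qquad\text{for some }\alpha\in(p,2).
\]
For a PQD pair, $G$ is nonnegative and nondecreasing in both arguments. So the limiting condition $\alpha=p$ already implies \eqref{eq:cs}, and it suffices for LPQD sequences. Theorem~\ref{thm:mz} does not cover sequences that are only pairwise PQD.
\end{remark}

\subsection{The invariance principle for LPQD sequences}

From now on we assume that
\begin{equation}\label{eq:stat}
\begin{gathered}
\{X_n,\,n\ge1\}\text{ is strictly stationary and has PQD increments,}\\
\E X_1=0,\qquad\E X_1^2<\infty,\qquad\sigma^2:=\sup_{n\ge1}\V(S_n)/n<\infty .
\end{gathered}
\end{equation}
The sequence $\V(S_n)$ is superadditive, so $\V(S_n)/n\to\sigma^2$. For LPQD sequences all covariances are nonnegative, and $\sigma^2=\E X_1^2+2\sum_{j\ge2}\Cov(X_1,X_j)$.

\begin{theorem}\label{thm:donsker}
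Let $\{X_n\}$ be LPQD and satisfy \eqref{eq:stat}. Then the polygonal process with value $S_k/\sqrt n$ at time $k/n$ converges in law in $C[0,1]$ to $\sigma W$, where $W$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
Newman \cite{Newman84} proved that $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$, and that square integrable LPQD variables $V_1,\dots,V_d$ satisfy
\[
\Big|\E e^{\mathrm i\sum_jr_jV_j}-\prod_j\E e^{\mathrm ir_jV_j}\Big|\le\sum_{j<k}|r_jr_k|\,\Cov(V_j,V_k),\qquad r_1,\dots,r_d\in\mathbb R .
\]
Apply this to $V_j=(S_{\lfloor nu_j\rfloor}-S_{\lfloor nu_{j-1}\rfloor})/\sqrt n$, where $0=u_0<\dots<u_d=1$. The covariances are nonnegative, and their sum tends to zero because $\V(S_n)/n\to\sigma^2$. So the finite-dimensional distributions converge.

Chebyshev's inequality gives $|\mu_k|\le\sigma\sqrt{2n}$ for $k\le n$. For $\lambda>6\sigma$, Theorem~\ref{thm:main} with $a=0$ and $t=\lambda\sqrt n/4$ therefore yields
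\[
\lambda^2\,\PP\Big\{\max_{k\le n}|S_k|>\lambda\sqrt n\Big\}\le4\lambda^2\,\PP\{|S_n|>\lambda\sqrt n/4\}+C\sigma^4\lambda^{-2}.
\]
The right-hand side tends to zero as $n\to\infty$ and then $\lambda\to\infty$. For stationary sequences this implies tightness \cite[Theorem~8.4]{Billingsley68}.
\end{proof}

\subsection{The law of the iterated logarithm}

The last theorem uses only \eqref{eq:stat}; the sequence need not be LPQD.

\begin{theorem}\label{thm:lil}
If $\{X_n\}$ satisfies \eqref{eq:stat}, then almost surely
\[
\limsup_{n\to\infty}\frac{S_n}{\sqrt{2n\log\log n}}=\sigma,\qquad\liminf_{n\to\infty}\frac{S_n}{\sqrt{2n\log\log n}}=-\sigma .
\]
\end{theorem}

The case $\sigma=0$ is trivial, so we normalize $\sigma=1$. Put
\[
v_k=2^{-k}\,\V(S_{2^k}),\qquad\beta_k=\sqrt{2^k\log(k+3)},\qquad k\ge0.
\]
Then $v_k\uparrow1$, $\beta_k\ge2^{k/2}$ and $\beta_{k+1}\ge\sqrt2\,\beta_k$. We need two lemmas.

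\begin{lemma}\label{lem:third}
There is a summable sequence $\eta_h\ge0$ such that
\[
\E\big(|S_{2^i}/\beta_h|^3\wedge|S_{2^i}/\beta_h|\big)\le2^{i-h}\eta_h+C\,2^{3(i-h)/2},\qquad0\le i\le h .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the even convex function with $\chi(0)=\chi'(0)=0$ and $\chi''(x)=|x|\wedge(2-|x|)^+$. Then
\begin{gather*}
\tfrac16\big(|x|^3\wedge|x|\big)\le\chi(x)\le|x|^3\wedge|x|,\\
\chi(u+v)-\chi(u)-\chi(v)=\int_0^u\!\int_0^v\chi''(x+y)\,\mathrm dy\,\mathrm dx\le\tfrac12\big(u^2|v|+|u|v^2\big).
\end{gather*}
Let $U=S_{2^i}$ and $V=S_{2^{i+1}}-S_{2^i}$, and let $\nu_i$ be the image of $2^{-i}\Delta_{U,V}(u,v)\,\mathrm du\,\mathrm dv$ under the map $(u,v)\mapsto u+v$. This is a positive measure of mass $2^{-i}\Cov(U,V)=v_{i+1}-v_i$. Hence $\nu=\sum_i\nu_i$ is finite.

Fix $\beta=\beta_h$ and write $z_i=2^{-i}\E\chi(S_{2^i}/\beta)$. By \eqref{eq:hoeffding} and $\E U^2\le2^i$,
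\[
z_{i+1}\le z_i+\frac{2^{i/2}}{2\beta^3}+\frac1{2\beta^2}\int\chi''(w/\beta)\,\nu_i(\mathrm dw).
\]
Iterating this inequality gives the stated bound, with
\[
\eta_h=6\cdot2^h\,\E\chi(X_1/\beta_h)+6\int\chi''(w/\beta_h)\,\nu(\mathrm dw).
\]
This sequence is summable, because
\[
\sum_h2^h\chi(x/\beta_h)\le\sum_h\big(2^{-h/2}|x|^3\wedge2^{h/2}|x|\big)\le Cx^2,\qquad\sum_h\chi''(w/\beta_h)\le\sum_{h:\,2\beta_h\ge|w|}\frac{|w|}{\beta_h}\le C .\qedhere
\]
\end{proof}

The next lemma combines Newman's passage to independent blocks \cite{Newman80} with Lindeberg's replacement method, which Pinsky \cite{Pinsky69} used at this scale for independent variables. Let $\xi$ be a standard normal variable.

\begin{lemma}\label{lem:gauss}
There are numbers $\sigma_k\in[0,1]$, with $\sigma_k\to1$, such that
\[
\sum_k\Big|\E f(S_{2^k}/\beta_k)-\E f\big(\sigma_k\xi/\sqrt{\log(k+3)}\,\big)\Big|<\infty
\]
for every bounded function $f$ with three bounded continuous derivatives.
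\end{lemma}

\begin{proof}
For $m\le k$, split $S_{2^k}$ into the sums $U_1,\dots,U_N$ over $N=2^{k-m}$ consecutive blocks of length $2^m$. Replace $U_N,U_{N-1},\dots$ in turn by independent copies. By \eqref{eq:hoeffding}, the replacement of $U_r$ changes the expectation of a smooth function $F$ of the total by at most $\sup|F''|\,\Cov(U_1+\dots+U_{r-1},U_r)$. Thus, if $\Sigma_{k,m}$ is a sum of $N$ independent copies of $S_{2^m}$,
\begin{equation}\label{eq:replace}
|\E F(S_{2^k})-\E F(\Sigma_{k,m})|\le2^{k-1}(v_k-v_m)\sup|F''| .
\end{equation}
Take $F(x)=\exp(\mathrm i\theta2^{-k/2}x)$, and let $k\to\infty$ and then $m\to\infty$. The classical central limit theorem shows that $2^{-k/2}S_{2^k}$ converges in law to $\xi$.

For large $k$, now take $m=k-\lceil4\log_2k\rceil$, so that $N\ge k^4$. For $F(x)=f(x/\beta_k)$, the bound in \eqref{eq:replace} is at most
\[
\frac{C}{\log(k+3)}\sum_{i=m}^{k-1}(v_{i+1}-v_i).
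\]
A given index $i$ occurs here for at most $C\log(i+3)$ values of $k$, all larger than $i$. So these errors are summable in $k$.

Put $T=S_{2^m}/\beta_k$ and $T'=g_1(T)-\E g_1(T)$. Since $\E T=0$, both $\E|T-T'|$ and $\E|T'|^3$ are at most $8\,\E(|T|^3\wedge|T|)$. In $\Sigma_{k,m}/\beta_k$, replace each copy of $T$ by the corresponding copy of $T'$. Then replace these, one at a time, by independent centred normal variables of the same variance. By Taylor's formula and Lemma~\ref{lem:third}, the expectation of $f$ changes by at most
\[
CN\,\E(|T|^3\wedge|T|)\le C(\eta_k+k^{-2}),
\]
which is summable. The resulting normal variable has variance $\sigma_k^2/\log(k+3)$, where
\[
\sigma_k^2=2^{-m}\,\V\big(g_{\beta_k}(S_{2^m})\big).
\]
Truncation does not increase variance, so $\sigma_k\le1$. Since $\beta_k2^{-m/2}\to\infty$, the same fact gives $\sigma_k^2\ge\V(g_L(2^{-m/2}S_{2^m}))$ for each fixed $L$ and all large $k$. The last variance tends to $\V(g_L(\xi))$. Letting $L\to\infty$, we get $\sigma_k\to1$.
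\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}]
\emph{Upper bound.} Lemma~\ref{lem:gauss}, applied to a smooth cutoff function, and the normal tail estimate give
\begin{equation}\label{eq:tails}
\sum_k\PP\{|S_{2^k}|>x\beta_k\}<\infty\qquad\text{for every }x>\sqrt2 .
\end{equation}
In particular, $\varepsilon_k:=\PP\{|S_{2^k}|>2\beta_k\}$ is summable. For $1\le l\le k$ put
\[
h=k-\lfloor l/8\rfloor,\qquad t_{k,l}=2\beta_h,\qquad\pi_{k,l}=\PP\{|S_{2^{k-l}}|>t_{k,l}\}.
\]
Then $\sum_lt_{k,l}\le58\beta_k$. Repeat the last step of the proof of Lemma~\ref{lem:chain}, taking for $B_l$ the multiples of $2^{k-l}$ in $[0,2^k]$. Each of the $2^{l-1}$ points of $B_l\setminus B_{l-1}$ separates two blocks of length $2^{k-l}$. So \eqref{eq:def} and stationarity give, without any symmetry assumption,
\[
\PP\Big\{\max_{n\le2^k}|S_n|>|S_{2^k}|+58\beta_k\Big\}\le\sum_{l=1}^k2^l\pi_{k,l}^2 .
\]
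We have $\pi_{k,l}\le\varepsilon_{k-l}$, and Lemma~\ref{lem:third} gives $\pi_{k,l}\le2^{-7l/8}\eta_h+C2^{-21l/16}$. Distinguishing which of the last two terms is larger, we obtain
\[
2^l\pi_{k,l}^2\le4\cdot2^{-3l/4}\eta_{k-\lfloor l/8\rfloor}^2+C\,2^{-5l/16}\varepsilon_{k-l}.
\]
The right-hand side is summable over $k\ge l\ge1$. Hence
\begin{equation}\label{eq:maxtails}
\sum_k\PP\Big\{\max_{n\le2^k}|S_n|>60\beta_k\Big\}<\infty .
\end{equation}

For a fixed integer $M\ge1$, the sums over consecutive blocks of length $M$, divided by $\sqrt M$, again satisfy \eqref{eq:stat} with $\sigma=1$. Apply \eqref{eq:tails} to them, and use \eqref{eq:maxtails} with stationarity. The Borel--Cantelli lemma gives, almost surely,
\[
\limsup_{k\to\infty}\ \beta_k^{-1}\max_{M2^k\le n\le(M+1)2^k}|S_n|\le\sqrt{2M}+60 .
\]
Given $M_0\ge1$, every large $n$ lies in one of these ranges with $M_0\le M<2M_0$. Therefore $\limsup_n|S_n|/\sqrt{2n\log\log n}\le1+60/\sqrt{2M_0}$ almost surely, and we let $M_0\to\infty$.

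\emph{Lower bound.} We first claim that
\begin{equation}\label{eq:cov}
\Cov(S_m,S_n-S_m)\le C\,m^{2/3}n^{1/3},\qquad1\le m<n .
\end{equation}
Let $c(h)=\Cov(X_1,S_{h+1}-S_1)$ for $h\ge0$. Then $c(h)\ge0$ by \eqref{eq:def}, and $\sum_{h<N}c(h)\le\V(S_N)/2\le N/2$. For $N>m$,
\[
\Cov(S_m,S_N-S_m)=\sum_{s=1}^m\big[c(N-s)-c(m-s)\big]\le\sum_{s=1}^mc(N-s).
\]
Let $1\le w\le n$. Averaging over $n<N\le n+w$, we find such an $N$ for which this covariance is at most $mn/w$. Also $|\Cov(S_m,S_N-S_n)|\le\sqrt{mw}$ by the Cauchy--Schwarz inequality. The choice $w=\lceil m^{1/3}n^{2/3}\rceil$ proves \eqref{eq:cov}.

Fix $0<x<y<\sqrt2$. Choose a smooth function $f$ with $\one_{[y,\sqrt2]}\le f\le\one_{[x,2]}$, and put $Y_k=f(S_{2^k}/\beta_k)$. For $k<l$, the variables $Y_l$ and $f((S_{2^l}-S_{2^k})/\beta_l)$ differ by at most $C2^{(k-l)/2}$ in $\mathscr L_1$. By \eqref{eq:hoeffding} and \eqref{eq:cov},
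\begin{equation}\label{eq:covY}
|\Cov(Y_k,Y_l)|\le C2^{(k-l)/2}+\frac{C\,\Cov(S_{2^k},S_{2^l}-S_{2^k})}{\beta_k\beta_l}\le C\,2^{-(l-k)/6}.
\end{equation}

Choose $\gamma$ with $y^2/2<\gamma<1$. Since $\sigma_k\to1$, we have $\E f(\sigma_k\xi/\sqrt{\log(k+3)})\ge k^{-\gamma}$ for large $k$. By Lemma~\ref{lem:gauss},
\[
\sum_{2^r\le k<2^{r+1}}\E Y_k\ge\tfrac12\,2^{(1-\gamma)r}-C .
\]
For each even $r\ge8$, choose a residue class modulo $12r$ in $[2^r,2^{r+1})$ that carries at least the fraction $1/(12r)$ of this sum. Let $\mathcal K$ be the union of these classes. Then $\sum_{k\in\mathcal K}\E Y_k=\infty$. An element of $\mathcal K\cap[2^r,2^{r+1})$ exceeds every smaller element of $\mathcal K$ by at least $12r$. So \eqref{eq:covY} gives
\[
\sum_{k,l\in\mathcal K,\ k<l}|\Cov(Y_k,Y_l)|\le C\sum_r2^r\,2^{-2r}<\infty .
\]
As $0\le Y_k\le1$, the variance of each partial sum of $\sum_{k\in\mathcal K}Y_k$ is at most its mean plus a constant. By Chebyshev's inequality, this series of nonnegative terms diverges almost surely. Hence, almost surely, $S_{2^k}\ge x\beta_k$ for infinitely many $k$. Letting $x\uparrow\sqrt2$ proves the assertion about the upper limit. The assertion about the lower limit follows on replacing $X_n$ by $-X_n$.
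\end{proof}

\end{document}
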